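# The Price of Discarding Clients: Exact Minimax Rates for Aggregating Gaussian Updates with Unknown Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Fed-FA defends federated language models by scoring clients with estimated Hessians and discarding those with high scores. Its resilience theorem assumes that the estimates are accurate. We determine how well any rule of this kind can perform when the Hessians must be learned.

We study one round with a fixed number $n$ of clients, of which $m<n/2$ are malicious and have full knowledge. Clean updates have $d$ independent Gaussian coordinates whose unknown variances play the role of the Hessians. The server also holds $\ell$ auxiliary samples of this noise. Errors are measured in units of each coordinate's standard deviation.

Among all rules that output a convex combination of the updates with weights at most $1/r$, where $r\le n-m$, the minimax sup-norm error is $\Theta(d^{1/\nu}\sqrt{\log d})$, with
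$$\nu=n-2m-1+\ell+\lambda .$$
Here $\lambda$ is an explicit overlap number, which vanishes for rules that keep a majority. If $\nu=0$, no finite guarantee exists. We also obtain the rate in every symmetric norm, and one tuning-free rule attains all of these rates. In contrast, error $O(\sqrt{\log d})$ is attainable by discarding with known variances, or by the coordinate-wise median with unknown variances.

## 1 Introduction

A language model can be backdoored by changing the embeddings of a few rare words [14]. Clean clients barely move these parameters, so a change can be very large on their scale and still be negligible in Euclidean distance. A defense therefore needs the scale of each coordinate.

Zhang et al. [1] address this with Fed-FA, which weights coordinates by diagonal Hessians and averages the $\lfloor n/2+1\rfloor$ least suspicious updates. The Hessians come from a tiny synthetic dataset and, on embeddings, from the magnitudes of the submitted updates. Their resilience result [1, Theorem 3] assumes accurate estimates. In their Appendix A.5, they suggest protecting the estimates from attackers as a direction for improvement.

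**Present work.** We determine how far such improvements can go, in the Gaussian update model that underlies the Hessian estimator of [1]. The server may compute its client weights in any way. For a fixed number of clients and a full-knowledge attacker, we prove matching bounds on the whole sorted vector of standardized errors. When $\nu\ge1$, the $s$-th largest error has minimax order
$$(d/s)^{1/\nu}\sqrt{\log(2d/s)},$$
simultaneously for all $s$ up to a constant fraction of $d$ (Theorems 1 and 2).

The obstruction is that malicious clients can *frame* clean ones. Our attack makes the distribution of the server's data exactly the same for several different malicious sets. The exponent is determined by how much these sets must overlap. A smaller polynomial lower bound holds even if the attackers see no other update and alter a single coordinate (Theorem 3).

## 2 Background and related work

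We first review known limits of robust aggregation, and then the statistical ideas that we use.

### 2.1 Limits of robust federated aggregation

**Bounds for particular rules.** The closest earlier result is due to El Mhamdi et al. [3]. They attack rules that minimize $\ell_p$ distances, such as Krum [2], and move one coordinate by order $d^{1/p}$. Their attack exploits the choice of distance and does not exclude a better score. Indeed, when the scales are known, a better score removes the polynomial loss (Proposition 1). Our lower bound holds for every score. To our knowledge, it is the first tight bound for this class of rules under unknown scales.

**Euclidean bounds.** Allouah et al. [4] prove the universal lower bound $m/(n-2m)$ on the Euclidean robustness coefficient. Bareilles et al. [5] give upper and lower bounds for Krum and MultiKrum. These bounds are free of $d$, so they show no dimension-dependent gap between discarding rules and coordinate-wise rules [6].

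### 2.2 Robust estimation with unknown scales

**Restricted estimators.** Chen and Cherapanamjeri [7] prove dimension-dependent barriers for affine-equivariant estimators. We assume no equivariance. Methods that downweight whole samples are also known to fail under *cellwise* contamination, where every sample may have corrupted entries [8, 9]. In our model, a majority of the samples are entirely clean.

**Borrowed tools.** A model with many unknown variances and few replicates is an incidental-parameter problem in the sense of Neyman and Scott [10], and the polynomial tails of studentized statistics are classical. Our attack uses the fact that even and odd parity look alike once one bit is hidden, as in secret sharing [11]. Our algorithm searches over subsets, as the Brute rule of [3] does. Theorem 3 uses the standard second-moment method for sparse detection [13].

## 3 Methodology

We first define the model, then state the lower bound, and finally give a matching algorithm. All proofs are in Appendix A.

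### 3.1 Federated learning paradigm

Fix integers $m\ge1$, $n>2m$, $1\le r\le n-m$ and $\ell\ge0$. The constants $c,C,d_0$ depend only on these integers. Constants written $C_\epsilon$ may also depend on $\epsilon$.

**Updates.** A set $M\subset[n]$ of $m$ clients is malicious. The parameters $\mathbf g\in\mathbb R^d$ and $\boldsymbol\sigma\in(0,\infty)^d$ are unknown to the server. The clean updates $\mathbf u^{(i)}$ and the server's *Hessian samples* $\mathbf y^{(i)}$ have independent entries
$$u_k^{(i)}\sim N(g_k,\sigma_k^2)\quad(i\notin M),\qquad y_k^{(i)}\sim N(0,\sigma_k^2)\quad(1\le i\le\ell).$$
This is the diffusion model of [1, Lemma A.2], in which $\sigma_k^2$ is proportional to the Hessian $H_k$, with the mean $\mathbf g$ of [1, Theorem 3]. The Hessian samples idealize the gradients on the synthetic dataset by giving them exactly the right variances.

**Attacks.** As in [2, 3], the attacker has full knowledge. The malicious updates may be any randomized function of $\mathbf g$, $\boldsymbol\sigma$, the clean updates and the Hessian samples. The set $M$ is fixed before the data are drawn.

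**Discarding aggregations.** An *$r$-discarding aggregation* outputs
$$\mathcal A=\sum_{i=1}^n w_i\mathbf u^{(i)},\qquad 0\le w_i\le 1/r,\qquad\sum_{i=1}^n w_i=1 .$$
The weights may be any measurable, possibly randomized, function of all updates and Hessian samples. We write $w(B)=\sum_{i\in B}w_i$.

Fed-FA has this form with $r=\lfloor n/2+1\rfloor$. The case $r=1$ allows all convex combinations, including Krum and the geometric median. Rules with a coordinate-wise step, such as Bulyan [3], are outside the class.

**Error.** The standardized error is $\xi_k=|\mathcal A_k-g_k|/\sigma_k$. For any vector, the subscript $(s)$ denotes its $s$-th largest entry. Thus $\xi_{(1)}$ is the largest displacement of a coordinate on its own scale.

This error is tied to the f-divergence indicator $\sum_kH_k\delta_k^2$ of [1]. For a quadratic loss with diagonal Hessian, a gradient error $\mathbf e$ moves the optimum by $\delta_k=-e_k/H_k$. The indicator of that move is $\sum_ke_k^2/H_k$, which is proportional to $\|\boldsymbol\xi\|_2^2$.

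### 3.2 A lower bound for all discarding aggregations

**Preparation for Theorem 1.** Define
$$L=\Big\lceil\frac{n-r+1}{m}\Big\rceil,\qquad \lambda=\Bigg\lceil\frac{(Lm-n)_+}{\binom L2}\Bigg\rceil,\qquad q=n-2m+\lambda,\qquad \nu=q-1+\ell. \tag{1}$$
Here $L\ge2$ is the number of groups of size $m$ needed to cover more clients than the server can discard. The number $\lambda$ is the overlap that some two of these groups must have. If $r\ge m$, then $\lambda=0$. For $\nu\ge1$, put
$$\Psi_\nu(s)=(d/s)^{1/\nu}\,\Psi_\infty(s),\qquad \Psi_\infty(s)=\sqrt{\log(2d/s)} .$$

**Theorem 1 (Lower Bound).** *Let $\nu\ge1$. For every $r$-discarding aggregation there are $\mathbf g\in[0,1]^d$, $\boldsymbol\sigma$, $M$ and an attack such that, with probability at least $1/(2L)$,*
$$\xi_{(s)}\ge c\,\Psi_\nu(s)\qquad\text{for all }1\le s\le cd .$$
*If $\nu=0$, the same holds with $c\,\Psi_\nu(s)$ replaced by any prescribed number.*

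**The framing attack.** Suppose the malicious group $B$ poisons a coordinate with small variance. The server sees a tight cluster from which only $B$ is missing.

To hide this evidence, the attackers look for a coordinate with large variance in which the clean clients outside another group $B'$ happen to agree to within $\sigma_k/t$, and the Hessian samples happen to be equally small. They join that cluster, and now $B'$ appears to have poisoned a coordinate with small variance.

If $|B\cap B'|=\lambda$, the coincidence involves $q$ clients and $\ell$ samples, and it has probability of order $t^{-\nu}$. It is therefore available up to $t\approx d^{1/\nu}$. The proof carries this out for $L$ groups and all scales $t$ at once, in a way that leaves no statistical trace of which group is malicious.

### 3.3 Proposed range-ratio aggregation

Let $\nu\ge1$. For a nonempty $A\subseteq[n]$, define its spread in coordinate $k$ as
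$$D_k(A)=\max\Big\{\max_{i,i'\in A}|u_k^{(i)}-u_k^{(i')}|,\ \max_{i\le\ell}|y_k^{(i)}|\Big\},$$
where an empty maximum is $0$. For a set $G$ of $n-m$ clients, define
$$T_k(G)=\frac{D_k(G)}{\min_{A\subseteq G,\,|A|=q}D_k(A)},\qquad \mathcal I(G)=\max_{1\le s\le d}\,(s/d)^{1/\nu}\,T_{(s)}(G). \tag{2}$$
We set $T_k(G)=\infty$ if the denominator vanishes. The indicator $\mathcal I$ needs no estimate of $\boldsymbol\sigma$.

**Algorithm 1** Range-ratio aggregation on the server

1. List the $m$-subsets $B\subset[n]$ in increasing order of $\mathcal I(B^c)$.
2. Start with $\mathcal F=\emptyset$. Go through the list, adding $B$ to $\mathcal F$ if $|B\cap B'|<\lambda$ for every $B'$ already in $\mathcal F$.
3. Discard every client in $\bigcup_{B\in\mathcal F}B$ and average the remaining updates.

When $\lambda=0$, the algorithm keeps the $n-m$ clients whose set has the smallest indicator. For fixed $n$ and $\ell$, it runs in time $O(d\log d)$.

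### 3.4 Verification of optimality

**Theorem 2 (Upper Bound).** *Let $\nu\ge1$ and $\epsilon\in(0,1)$. Algorithm 1 is $r$-discarding. For all $\mathbf g$, $\boldsymbol\sigma$, $M$ and all attacks, with probability at least $1-\epsilon$,*
$$\xi_{(s)}\le C_\epsilon\,\Psi_\nu(s)\qquad\text{for all }1\le s\le d .$$

Fix $0<\epsilon<1/(2L)$. The *minimax error* in a norm is the infimum of those $R$ for which some $r$-discarding aggregation has $P(\|\boldsymbol\xi\|>R)\le\epsilon$ for all parameters, malicious sets and attacks. A norm is *symmetric* if it is invariant under permutations and sign changes.

**Corollary 1 (Exact Rates).** *Let $\nu\ge1$ and $d\ge d_0$. In every symmetric norm, the minimax error lies between $c\|\Psi_\nu\|$ and $C_\epsilon\|\Psi_\nu\|$. In the $p$-norm its order is*
$$\begin{cases}d^{1/p},&1\le p<\nu,\\ d^{1/\nu}(\log d)^{1/2+1/\nu},&p=\nu,\\ d^{1/\nu}\sqrt{\log d},&\nu<p\le\infty.\end{cases}$$
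*If $\nu=0$ and $d\ge d_0$, the minimax error is infinite.*

## 4 Analysis

We first identify which restrictions cause the loss. We then evaluate the exponent and consider weaker attackers.

### 4.1 Removing either restriction

**Proposition 1.** *The coordinate-wise median satisfies $\xi_{(s)}\le C_\epsilon\Psi_\infty(s)$ for all $s$ with probability at least $1-\epsilon$, under every attack. So does an $(n-m)$-discarding aggregation that is given $\boldsymbol\sigma$.*

Both rules have error $O(d^{1/p})$ for finite $p$, and $O(\sqrt{\log d})$ in the sup-norm. The polynomial loss thus arises only when client-level weights are combined with unknown Hessians. In particular, no Hessian estimator built from the updates and a fixed number of samples lets a discarding rule match its known-Hessian performance in the sup-norm.

### 4.2 Values of the exponent

Table 1 uses $n=10$, as in the experiments of [1].

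Table 1: The exponent $\nu$ for $n=10$ and $\ell=0$. Each Hessian sample adds one.

| Rule class | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| Keep a majority, as Fed-FA does ($r=6$) | 7 | 5 | 3 | 1 |
| Any convex weights ($r=1$) | 7 | 5 | 4 | 2 |

**Keeping fewer clients can help.** Groups of size 3 or 4 cannot partition ten clients. An attacker who must cast suspicion on everyone has to use overlapping groups, and this raises $\nu$.

**The quadratic error can hide the loss.** For $\nu\ge3$, the minimax 2-norm error is $\Theta(\sqrt d)$, although some coordinates move by polynomially many standard deviations. For $\nu=2$ it is $\Theta(\sqrt d\log d)$, and for $\nu=1$ it is $\Theta(d\sqrt{\log d})$.

**A bare clean majority is not enough.** If $n=2m+1$, $r=m+1$ and $\ell=0$, then $\nu=0$ and no finite guarantee exists. This does not contradict [1, Theorem 3], which concerns Euclidean bias and assumes accurate indicators.

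### 4.3 Attackers who observe nothing

**Theorem 3 (Blind Attack).** *Let $d\ge d_0$. For every $1$-discarding aggregation there are $\mathbf g$, $\boldsymbol\sigma$, $M$ and a coordinate $k$ with the following property. Suppose each malicious client draws a clean update and replaces its $k$-th entry by an independent uniform number in $[2,3]$. Then, with probability at least $m/(4n)$,*
$$\xi_k\ge c\,d^{1/(n-m-1+\ell)} .$$

## 5 Broader impact and limitations

**Broader impact.** In our model, the polynomial loss can be avoided by aggregating coordinate-wise or by obtaining the scales from a trusted source. A better client score alone cannot avoid it.

**Limitations.** The results concern one round, independent Gaussian coordinates and worst-case variances. The constants depend on $n$ and $\ell$ and are not optimized, so we make no numerical claim about the models tested in [1]. We bound update errors rather than attack success rates, and we report no experiments. In Theorem 1, the attacker sees the Hessian samples and does not choose the damaged coordinates in advance. We do not show that the exponent in Theorem 3 is optimal for blind attackers. Algorithm 1 can take time exponential in $n$.

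## 6 Conclusion

For Gaussian updates with unknown variances and a fixed number of clients, we determined the minimax standardized error of discarding aggregation against full-knowledge attackers, in every symmetric norm. One integer $\nu$ governs the answer. For rules that keep a majority, each additional clean client or Hessian sample raises $\nu$ by one, and corrupting a client lowers it by two.

## A Theoretical details

### A.1 Details about the overlap number

**Lemma A.1.** *(a) There are $m$-sets $B_1,\dots,B_L\subseteq[n]$ whose pairwise intersections have size at most $\lambda$ and whose union has size at least $n-r+1$.*

*(b) A family of $m$-subsets of $[n]$ whose pairwise intersections have size less than $\lambda$ has at most $L-1$ members. Its union has size at most $n-r$.*

*Proof.* By (1), $(L-1)m\le n-r<Lm$. Hence $E=Lm-n$ satisfies $E\le m-r<m$, and so $\lambda<m$.

(a) If $E\le0$, take disjoint sets. Otherwise, assign each of $E$ clients to a pair of indices in $[L]$, with at most $\lambda$ clients per pair, and put that client in both sets of its pair. Each set now has at most $E<m$ members. Fill each set to size $m$ with clients used nowhere else. This uses exactly $Lm-E=n$ clients.

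(b) If $\lambda=0$, the family has at most $1\le L-1$ members. If $\lambda\ge1$, any $L$ members would cover at least $Lm-(\lambda-1)\binom L2>Lm-E=n$ clients, which is impossible. The union therefore has size at most $(L-1)m\le n-r$. □

### A.2 Proof of Theorem 1

Assume $\nu\ge1$ until the last paragraph. Fix $B_1,\dots,B_L$ from Lemma A.1(a). We describe one coordinate and then use $d$ independent copies of it. A *column* $x\in\mathbb R^N$, with $N=n+\ell$, lists the $n$ client entries followed by the $\ell$ Hessian samples. Let $\varphi$ be the standard normal density.

**The prior.** Put $K=2N+1$ and $\beta=\sqrt{\log 2/(NK^2)}$. For $h\ge1$, put
$$a_h=2^{-h},\qquad \varsigma_h=\frac{a_h}{\beta\sqrt h},\qquad \pi_h=\frac{2^{-h/2}}5,\qquad p_h=c_0a_h^{\nu},$$
where $c_0>0$ is chosen below. Put $\varsigma_0=1$ and $\pi_0=1-\sum_{h\ge1}\pi_h>1/2$.

The parameter is $\theta=(g,h)$. The mean $g$ is uniform on $[0,1]$, the *level* $h$ is independent of $g$ with law $(\pi_h)_{h\ge0}$, and $\sigma=\varsigma_h$. Let $\mathbb P$ be the joint law of $(\theta,x)$ when all clients are clean.

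**Special columns.** Let $\omega=(\gamma,\zeta,v)$ consist of independent uniform variables
$$\gamma\in[0,1],\qquad\zeta_i\in[2i,2i+1]\ \ (i\le N),\qquad v_i\in[2,3]\ \ (i\le n).$$
For $h\ge1$ and $J\subseteq[L]$, write $B_J=\bigcup_{j\in J}B_j$ and define
$$x_i^{h,J}(\omega)=\begin{cases}v_i,&i\in B_J,\\ \gamma+a_h\zeta_i,&i\in[n]\setminus B_J,\\ a_h\zeta_i,&i>n.\end{cases}$$
All these columns lie in $[0,K]^N$.

For even $|J|$, let $\Lambda_{h,J}$ be the law of $(\theta,x^{h,J}(\omega))$, where $\theta$ is chosen as follows.

- If $J=\emptyset$, then $\theta=(\gamma,h)$.
- If $J\ne\emptyset$, then $\theta=(g,0)$, with $g$ uniform on $[0,1]$ and independent of $\omega$.

In the first case the cluster is tight because the variance is small. In the second case it is tight by coincidence.

**Lemma A.2.** *For a sufficiently small constant $c_0$, the following inequality of measures holds:*
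$$\sum_{h\ge1}\ \sum_{|J|\text{ even}}p_h\Lambda_{h,J}\le\mathbb P .$$

*Proof.* We compare densities in $(g,x)$ on each level.

*Level $h\ge1$.* Only $\Lambda_{h,\emptyset}$ contributes, and its density is $a_h^{-N}$ on its support. On that support, every entry is within $Ka_h=K\beta\sqrt h\,\varsigma_h$ of its mean. So the density of $\mathbb P$ there is at least
$$\pi_h\,\varsigma_h^{-N}\varphi(K\beta\sqrt h)^N\ \ge\ \pi_h\Big(\frac{\beta}{\sqrt{2\pi}}\Big)^N2^{-h/2}a_h^{-N}\ =\ \frac15\Big(\frac{\beta}{\sqrt{2\pi}}\Big)^N2^{-h}a_h^{-N}.$$
Since $p_h\le c_02^{-h}$, it suffices that $c_0\le\frac15(\beta/\sqrt{2\pi})^N$.

*Level $0$.* The density of $\mathbb P$ is at least $\frac12\varphi(K)^N$ on $[0,1]\times[0,K]^N$. Fix $J$ with $|J|\ge2$, and let $A=[n]\setminus B_J$. Then $|A|\le n-2m+\lambda=q$, so
$$b:=(|A|-1)_++\ell\le\nu .$$

The density $f_h$ of $x^{h,J}$ is at most $a_h^{-b}$. Indeed, given $\gamma$ the density is at most $a_h^{-|A|-\ell}$. If $A\neq\emptyset$, the values of $\gamma$ compatible with a given $x$ lie in an interval of length $a_h$.

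If $b=0$, then $\sum_hp_hf_h\le\sum_hp_h\le c_0$.

If $b\ge1$, then $|A|\ge2$ or $\ell\ge1$. In the first case consider the absolute difference of two fixed entries in $A$, and in the second case consider the entry $x_{n+1}$. On the support of $f_h$, this quantity lies in $[a_h,Ka_h]$. A given $x$ therefore lies in at most $1+\log_2K\le K$ of the supports. Each contributes $p_hf_h\le c_0a_h^{\nu-b}\le c_0$.

Summing over $J$ gives a total density of at most $2^LKc_0$. For small $c_0$, this is at most $\frac12\varphi(K)^N$. □

**The attack.** By Lemma A.2, we can generate $(\theta,x)\sim\mathbb P$ together with a hidden *tag*. For each $h\ge1$ and each $J$ of even size, the tag is $(h,J)$ with probability $p_h$. In that case we draw $\omega$ and $\theta$ as in the definition of $\Lambda_{h,J}$ and set $x=x^{h,J}(\omega)$. Otherwise the tag is $*$, and $(\theta,x)$ is drawn from the normalization of the nonnegative measure $\Lambda_*=\mathbb P-\sum p_h\Lambda_{h,J}$.

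In *world $j$*, the malicious set is $B_j$ and the server receives
$$\tilde x=\begin{cases}x,&\text{if the tag is }*,\\ x^{h,\,J\triangle\{j\}}(\omega),&\text{if the tag is }(h,J).\end{cases}$$

**Lemma A.3.** *In each world, a legal attack produces the joint law of $(\theta,\tilde x)$. The law of $\tilde x$ is the same in all $L$ worlds.*

*Proof.* The sets $B_J$ and $B_{J\triangle\{j\}}$ agree outside $B_j$, so $\tilde x$ and $x$ agree outside $B_j$. Given $\theta$, these entries thus have exactly the clean Gaussian law. The attacker draws the entries in $B_j$ from the conditional law of $\tilde x_{B_j}$ given $\theta$ and the other entries. This is a legal attack.

The map $J\mapsto J\triangle\{j\}$ is a bijection from the even subsets of $[L]$ to the odd subsets. Hence the law of $\tilde x$ is
$$Q=(x\text{-marginal of }\Lambda_*)+\sum_{h\ge1}\ \sum_{|J|\text{ odd}}p_h\,\mathrm{Law}(x^{h,J}),$$
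which does not depend on $j$. □

**Some malicious group keeps its weight.** At most $r-1$ clients lie outside $\bigcup_jB_j$, and their total weight is at most $(r-1)/r$. So $\max_jw(B_j)\ge1/(rL)$ always holds. Hence there is a fixed $j$ such that
$$w(B_j)\ge\frac1{rL} \tag{3}$$
has probability at least $1/L$ when the server's data have law $Q^{\otimes d}$. By Lemma A.3, the same is true in world $j$. We work in that world.

**Counting damaged coordinates.** In a coordinate with tag $(h,\emptyset)$, we have $g=\gamma$, $\sigma=\varsigma_h$ and $\tilde x=x^{h,\{j\}}$. Every clean client's entry is at least $g$, and every malicious entry is at least $g+1$. Under (3), this coordinate has
$$\xi_k\ge\frac{w(B_j)}{\varsigma_h}\ge\frac{\beta\,2^h\sqrt h}{rL}. \tag{4}$$

The number $W_h$ of such coordinates is binomial with mean $dp_h$. Chebyshev's inequality gives $P(W_h<dp_h/2)\le4/(dp_h)$. Over the levels with $dp_h\ge16L$, these bounds form a geometric series with sum at most $1/(2L)$. So with probability at least $1/(2L)$, inequality (3) holds and $W_h\ge dp_h/2$ on all these levels.

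On this event, take any $1\le s\le dp_1/(16L)$. Let $h\ge1$ be the largest level with $dp_h\ge16Ls$. Then $W_h\ge s$. By maximality, $d/s\le C2^{h\nu}$. This gives
$$2^h\ge c\,(d/s)^{1/\nu},\qquad h\ge c\log(2d/s).$$
Now (4) yields $\xi_{(s)}\ge c\,\Psi_\nu(s)$.

The probability above is an average over the prior. Hence some fixed $(\mathbf g,\boldsymbol\sigma)$, with its associated attack, achieves at least the same probability.

**The case $\nu=0$.** Keep only level $0$ and one level $h\ge1$. Set $\varsigma_h=a_h$, $\pi_0=\pi_h=1/2$ and $p_h=c_0=2^{-L-1}\varphi(K)^N$.

Lemma A.2 still holds. On level $h$, the density of $\mathbb P$ is at least $\frac12\varphi(K)^Na_h^{-N}$ on the support of $\Lambda_{h,\emptyset}$. On level $0$ we always have $b=0$, so the total density is at most $2^Lc_0$. Lemma A.3 and (3) are unchanged.

If $c_0d\ge8L$, the same counting shows that, with probability at least $1/(2L)$, at least $c_0d/2$ coordinates have $\xi_k\ge2^h/(rL)$. For smaller $d$, the claim is vacuous with $c=c_0/(8L)$. Since $h$ is arbitrary and $c_0$ does not depend on it, the proof is complete. □

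### A.3 Proof of Theorem 2

We use Simes' identity [12]: for $d$ independent uniform variables on $[0,1]$, with probability $1-\epsilon$ the $s$-th smallest exceeds $\epsilon s/d$ for every $s$. By coupling, the probability is at least $1-\epsilon$ for independent variables $V_k$ that satisfy $P(V_k\le v)\le v$ for all $v\in[0,1]$.

**The algorithm is $r$-discarding.** By Lemma A.1(b), it discards at most $n-r$ clients. So every weight is at most $1/r$.

**The clean set has a small indicator.** Let $N'=n-m+\ell$. Let $z_k\in\mathbb R^{N'}$ list the values $(u_k^{(i)}-g_k)/\sigma_k$ for $i\notin M$, followed by the values $y_k^{(i)}/\sigma_k$. The $z_k$ are independent standard Gaussian vectors. Put $\rho_k=\|z_k\|_\infty$.

The ratio $T_k(M^c)$ depends only on the direction of $z_k$. To compute its law, we may therefore take $z_k$ uniform in the Euclidean unit ball, and $\sigma_k=1$. Then $D_k(M^c)\le2$. So $T_k(M^c)\ge t$ forces $D_k(A)\le2/t$ for some $q$-set $A\subseteq M^c$.

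Fix $A$ and the entry of one of its members. The condition confines $q-1+\ell=\nu$ other entries to intervals of length $4/t$. It thus defines a subset of the ball of volume at most $2^{N'-\nu}(4/t)^\nu$. A union bound over $A$ gives
$$P\big(T_k(M^c)\ge t\big)\le C_1t^{-\nu}\qquad(t>0).$$

We also have $P(\rho_k\ge t)\le2N'e^{-t^2/2}$. Apply Simes' identity with $\epsilon/2$, once to $V_k=C_1T_k(M^c)^{-\nu}$ and once to $V_k=2N'e^{-\rho_k^2/2}$. With probability at least $1-\epsilon$,
$$\mathcal I(M^c)\le(2C_1/\epsilon)^{1/\nu},\qquad \rho_{(s)}\le\sqrt{2\log\frac{4N'd}{\epsilon s}}\le C_\epsilon\Psi_\infty(s)\quad\text{for all }s. \tag{5}$$
This event does not depend on the attack. Assume that it holds.

**The kept clients are close to clean ones.** There is a set $B\in\mathcal F$ with
$$|B\cap M|\ge\lambda,\qquad\mathcal I(B^c)\le\mathcal I(M^c).$$
If $M$ was added to $\mathcal F$, take $B=M$. Otherwise, take an earlier member that prevented $M$ from being added.

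We have $|B^c\cap M^c|=n-2m+|B\cap M|\ge q$. Choose a $q$-set $A\subseteq B^c\cap M^c$. Since $A$ is clean, $D_k(A)\le2\rho_k\sigma_k$. By (2), $D_k(B^c)\le2T_k(B^c)\rho_k\sigma_k$.

Every kept client $i$ lies in $B^c$. Comparing it with a member of $A$ and using $T_k\ge1$, we get
$$|u_k^{(i)}-g_k|\le D_k(B^c)+\rho_k\sigma_k\le3\,T_k(B^c)\,\rho_k\sigma_k .$$
Averaging over the kept clients gives $\xi_k\le3T_k(B^c)\rho_k$.

Let $s'=\lceil s/2\rceil$. At most $2(s'-1)<s$ coordinates have $T_k(B^c)>T_{(s')}(B^c)$ or $\rho_k>\rho_{(s')}$. Therefore, by (2) and (5),
$$\xi_{(s)}\le3\,T_{(s')}(B^c)\,\rho_{(s')}\le3\,\mathcal I(M^c)\,(d/s')^{1/\nu}\rho_{(s')}\le C_\epsilon\Psi_\nu(s).\qquad\square$$

### A.4 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Symmetric norms are monotone in the absolute values of the coordinates, so Theorem 2 gives the upper bound.

For the lower bound, let $s_0=\lfloor cd\rfloor\ge1$, with $c$ from Theorem 1. Split the decreasing vector $\Psi_\nu$ into $\lceil d/s_0\rceil\le C$ consecutive blocks of length at most $s_0$. No block has larger norm than the first. So the first block has norm at least $\|\Psi_\nu\|/C$, and Theorem 1 applies. The case $\nu=0$ follows directly from Theorem 1.

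Finally,
$$\|\Psi_\nu\|_p^p=\sum_{s\le d}(d/s)^{p/\nu}\log^{p/2}(2d/s).$$
By comparison with an integral, this has order $d$ for $p<\nu$, order $d\log^{p/2+1}d$ for $p=\nu$, and order $d^{p/\nu}\log^{p/2}d$ for $\nu<p<\infty$. The sup-norm is $\Psi_\nu(1)$. □

*Proof of Proposition 1.* The bound on $\rho_{(s)}$ in (5) holds for every $\nu$. Since $n>2m$, the median of each coordinate lies between two clean values. Hence $\xi_k\le\rho_k$.

Given $\boldsymbol\sigma$, put $R_k(G)=\max_{i,i'\in G}|u_k^{(i)}-u_k^{(i')}|/\sigma_k$. Average over the $(n-m)$-set $G$ that minimizes $\max_sR_{(s)}(G)/\Psi_\infty(s)$. Since $R_k(M^c)\le2\rho_k$, the minimum is at most $C_\epsilon$. The set $G$ contains a clean client, so $\xi_k\le R_k(G)+\rho_k$. With $s'=\lceil s/2\rceil$ as above,
$$\xi_{(s)}\le R_{(s')}(G)+\rho_{(s')}\le C_\epsilon\Psi_\infty(s).\qquad\square$$

### A.5 Proof of Theorem 3

Put $\alpha=m/n$ and $\nu'=n-m-1+\ell\ge1$. Let $P_0$ be the law of a clean column with $\sigma=1$ and $g$ uniform on $[0,1]$. Under $P_0^{\otimes d}$, some $m$-set $M$ has $\mathbb E\,w(M)\ge\alpha$. Since $w(M)\le1$, the event $\{w(M)\ge\alpha/2\}$ has probability at least $\alpha/2$ under this law.

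Draw $k$ uniformly from $[d]$ and $\mathbf g$ uniformly from $[0,1]^d$. Set $\sigma_k=a\le1$, set all other standard deviations to $1$, and run the stated attack.

Choose a constant $t$ such that the event $\mathcal E=\{\rho_k\le t\}$ has probability at least $1-\alpha/8$. Let $Q_0$ be the law of column $k$ given $\mathcal E$. It is supported in a fixed box, on which the density of $P_0$ is bounded below.

Given $g_k$, the density of this column is at most $Ca^{-(n-m+\ell)}$. The values of $g_k$ compatible with a given column lie in an interval of length $2ta$. Hence $dQ_0/dP_0\le Ca^{-\nu'}$.

Let $\bar Q$ be the law of all the server's data given $\mathcal E$. Its likelihood ratio with respect to $P_0^{\otimes d}$ is an average of $d$ terms, which under $P_0^{\otimes d}$ are independent copies of $dQ_0/dP_0$. So
$$\chi^2(\bar Q\,\|\,P_0^{\otimes d})=\frac{\chi^2(Q_0\|P_0)}d\le\frac{Ca^{-\nu'}}d .$$

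Take $a=C'd^{-1/\nu'}$, with $C'$ large enough that the total variation distance is at most $\alpha/8$. For $d\ge d_0$ we have $a\le1$. Then $\mathcal E\cap\{w(M)\ge\alpha/2\}$ has probability at least $(1-\alpha/8)\cdot3\alpha/8\ge\alpha/4$.

On this event, the malicious entries of column $k$ are at least $g_k+1$, and the clean clients' entries are at least $g_k-ta$. Thus
$$\xi_k\ge\frac{\alpha}{2a}-t\ge c\,d^{1/\nu'}$$
for $d\ge d_0$. Averaging over $(k,\mathbf g)$ gives a fixed choice with at least the same probability. □
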